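# Near-Optimal Zeroth-Order Optimization Under Unbounded Hessian Outliers, With No Moments Kept Between Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning with forward passes saves memory, but its dimension-free guarantees deteriorate with the largest curvatures of the loss. The usual remedy is to accumulate a preconditioner. AdaMeZO instead rebuilds its moments from a short window of random seeds. We determine how much curvature such a window can remove, and whether stored state could remove more.

We consider Lipschitz, twice differentiable, possibly nonconvex losses with initial gap $\Delta$. At each point, $k$ Hessian eigenvalues may be arbitrarily large, and the other positive eigenvalues sum to at most $\tau$. Negative curvature is dominated by a fixed unknown matrix of norm at most $\rho$ and trace at most $\tau$. Forward passes return the full loss up to a positive, sufficiently small error. In high enough dimension, and for $\tau\Delta/\varepsilon^2$ and the Lipschitz bound large enough, the number of forward passes needed to get close to a point of gradient norm at most $\varepsilon$ is
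$$\widetilde\Theta\Big(k^2+\frac{(k\tau+k^2\rho)\Delta}{\varepsilon^2}\Big).$$
The sizes of the outliers do not appear. The upper bound uses $\widetilde O(k)$ seeds and $\widetilde O(k^2)$ scalars, all discarded after each step. The lower bound holds for every randomized algorithm, with unlimited memory.

## 1 Introduction

**Table 1.** Forward passes needed for stationarity. The last two rows use Assumptions 4.1–4.3, inexact values (Definition 3.1) and near-stationarity (Definition 3.2).

| Result | Outliers | Forward passes | Memory beyond the weights |
|---|---|---|---|
| Two-point method (Akiyama, 2026) | $k$, of size at most $L$ | $O((kL+\tau)\Delta/\varepsilon^2)$ | one seed, $O(1)$ scalars |
| Lower bound (Peng et al., 2026) | none | $\Omega(\tau\Delta/\varepsilon^2)$ | unlimited |
| **Theorem 4.6** | $k$, of any size | $\widetilde O(k^2+(k\tau+k^2\rho)\Delta/\varepsilon^2)$ | $\widetilde O(k)$ seeds, $\widetilde O(k^2)$ scalars |
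| **Theorem 4.7** | $k$, of any size | $\widetilde\Omega(k^2+(k\tau+k^2\rho)\Delta/\varepsilon^2)$ | unlimited |

MeZO (Malladi et al., 2023) trains a model at the memory cost of inference by regenerating each perturbation from a seed. Its rate depends on the trace of the Hessian rather than on the number $d$ of parameters. However, the Hessians of neural networks typically have a few large outliers above a bulk of small eigenvalues (Sagun et al., 2016; Ghorbani et al., 2019), and the trace charges each outlier in full.

Adaptive zeroth-order optimizers try to avoid this charge. HiZOO (Zhao et al., 2024) stores a diagonal curvature estimate. AdaMeZO (Cai et al., 2026) keeps only the last $h$ seeds and reconstructs truncated Adam moments block by block. Its convergence bound still depends polynomially on the smoothness constant. Two questions therefore remain. Can a window of seeds provably remove large curvatures? And does an optimizer lose anything by forgetting what it has learned about them?

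For the class in the abstract, the answers are yes and, up to logarithms in the worst case, no. Our contributions are the following.

1. We show that an implicit step in a window of $\widetilde O(k)$ seeds neutralizes $k$ outliers of any size, even when their eigenvectors change from point to point (Theorem 4.6).
2. We prove a lower bound that matches all three terms of the resulting rate, for every positive evaluation error (Theorem 4.7). Its main part is the term $k^2\rho\Delta/\varepsilon^2$. One might hope to pay $k^2$ evaluations once for a preconditioner and then reuse it. We construct losses on which that price must be paid $\widetilde\Omega(\rho\Delta/\varepsilon^2)$ times.
3. To keep this construction within a fixed trace budget, we build a smooth binary counter. It forces $T$ sequential stages while confining all negative curvature to polylogarithmically many coordinates.

## 2 Related Works

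### 2.1 Zeroth-order Optimizers and Curvature

Trace-dependent rates appear in Malladi et al. (2023) and Yue et al. (2023). Akiyama (2026) needs only a pointwise bound on the trace norm of the Hessian. Peng et al. (2026) prove that the trace rate is optimal for randomized methods when nothing else is known about the spectrum. All these rates grow polynomially with the largest eigenvalue. Dbouk et al. (2026) find that zeroth-order second moments carry little coordinatewise information in high dimension.

### 2.2 Random Subspaces

Derivative-free optimization in random subspaces is well established (see Cartis and Roberts, 2023). Our analysis of one window follows the Gaussian-width and duality approach to sketching of Pilanci and Wainwright (2015) and Lacotte and Pilanci (2020). The outer loop is a proximal point method for a weakly convex function, for which near-stationarity is the usual target (Davis and Drusvyatskiy, 2019). The inner solver combines Vaidya's (1996) method with the randomized finite differences of Lee et al. (2018).

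### 2.3 Lower Bounds

A single convex problem in $k$ variables can require $\widetilde\Omega(k^2)$ function values (Kerger, 2026; Zhang et al., 2026; Dorn et al., 2026). Our basic component, a random maximum of linear forms, and the order of its hardness are due to Zhang et al. (2026). We prove the version that we need in Lemma B.1.

Carmon et al. (2020) force sequential progress on nonconvex functions with a gated chain. That chain uses a new direction for each stage, so its trace grows with its length. Our counter reuses coordinates, in the spirit of recursive long-path constructions such as that of Klee and Minty (1972). We know of no earlier lower bound that multiplies the quadratic cost of a convex problem by the number of nonconvex steps.

## 3 Methods

### 3.1 Preliminaries

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be the loss. Norms are Euclidean or operator norms. The letters $C,c$ denote positive absolute constants that may change between occurrences.

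**Definition 3.1 (Forward pass).** A forward pass of precision $\nu$ at $w$ returns $\widetilde{\mathcal L}(w)$, where $\widetilde{\mathcal L}$ is a fixed function with $\sup_w|\widetilde{\mathcal L}(w)-\mathcal L(w)|\le\nu$.

**Definition 3.2 (Near-stationarity).** A point is $(\varepsilon,\zeta)$-stationary if it lies within distance $\zeta$ of some $w$ with $\|\nabla\mathcal L(w)\|\le\varepsilon$.

If the gradient is $L$-Lipschitz, an $(\varepsilon,\varepsilon/L)$-stationary point has gradient norm at most $2\varepsilon$. As usual in this literature, arithmetic is exact and seeds generate independent Gaussians.

### 3.2 A Window of Seeds Can Take an Implicit Step

Let $S\in\mathbb R^{d\times h}$ have independent $\mathcal N(0,1/h)$ entries, with one seed per column. With infinitesimal perturbations, MeZO with $h$ probes moves along $-SS^\top\nabla\mathcal L(w)$. We instead minimize
$$\varphi(u)=\mathcal L(w+Su)+\|u\|^2/\eta,\qquad u\in\mathbb R^h. \tag{1}$$
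At the minimizer $u^*$, the point $w^+=w+Su^*$ satisfies
$$w^+=w-\tfrac\eta2\,SS^\top\nabla\mathcal L(w^+).$$
The gradient is now taken at the new point. This is what allows a step size that ignores the outliers.

**Algorithm 1 (Implicit window descent).** The inputs are $w=w_0$, a horizon $h$, a step size $\eta$ and a tolerance $\xi$. Repeat the following at most $1+\lfloor 2\cdot130^2\Delta/(\eta\varepsilon^2)\rfloor$ times, then return $w$.

1. Draw $h$ fresh seeds, which define $S$.
2. Use Lemma A.2 to find $\hat u$ with $\varphi(\hat u)\le\min\varphi+\xi$.
3. Set $w\leftarrow w+S\hat u$. If $\|\hat u\|\le\eta\varepsilon/130$, return $w$.

**Remark 3.3.** The matrix $S$ is never stored. To evaluate (1), one adds $Su$ to the weights by replaying the seeds, runs a forward pass, and subtracts $Su$. The solver holds $O(h^2)$ scalars. Only the weights and a step counter survive a step.

## 4 Theory

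Fix an integer $k\ge1$ and numbers $\tau>0$ and $0\le\rho\le\tau$.

**Assumption 4.1 ($k$ outliers).** The loss is $C^2$. At every $w$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\nabla^2\mathcal L(w)$ satisfy $\sum_{i>k}\max\{\lambda_i,0\}\le\tau$.

**Assumption 4.2 (Negative curvature).** There is a matrix $B\succeq0$, unknown to the algorithm, with $\|B\|\le\rho$, $\operatorname{tr}B\le\tau$ and $\nabla^2\mathcal L(w)\succeq-B$ for all $w$.

**Assumption 4.3 (Scale).** The loss is $G$-Lipschitz, and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

Algorithms know the numerical parameters. We use two sets of published facts.

**Lemma 4.4 (Gaussian matrices).** Let $S$ be as above.

(a) (Liaw et al., 2017.) For bounded $V\subset\mathbb R^d$, put $W(V)=\mathbb E\sup_{v\in V}\langle z,v\rangle$ with $z\sim\mathcal N(0,I)$. For $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}\big|\|S^\top v\|-\|v\|\big|\le C h^{-1/2}\Big(W(V)+t\sup_{v\in V}\|v\|\Big).$$

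(b) (Halko et al., 2011, Section 10.) For a fixed matrix $A$, we have $\|AS\|\le\|A\|_F/\sqrt h+2\|A\|$ with probability at least $1-e^{-h/2}$.

(c) (Davidson and Szarek, 2001.) If $4m\le N$, all singular values of an $m\times N$ standard Gaussian matrix lie in $[\sqrt N/4,\,2\sqrt N]$ with probability at least $1-2e^{-N/32}$.

**Lemma 4.5 (Vaidya, 1996).** Let $0<r\le R/2$. There is a method that stores $O(h^2)$ numbers and proposes $O(h\log(hR/r))$ centers $c_t\in\mathbb R^h$, receiving a nonzero vector $g_t$ after each, such that
$$\{u:\|u\|\le R,\ \langle g_t,u-c_t\rangle\le0\text{ for all }t\}$$
contains no ball of radius $r$.

To state the results, write
$$\Gamma=\frac{\tau\Delta}{\varepsilon^2},\qquad Q^*=k^2+\frac{(k\tau+k^2\rho)\Delta}{\varepsilon^2}.$$

**Theorem 4.6 (Upper bound).** Let Assumptions 4.1–4.3 hold. For $\varepsilon,\zeta>0$ and $p\in(0,1)$, put
$$Z=2+d+k+\Gamma+G/\varepsilon+\varepsilon/(\tau\zeta)+1/p,$$
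and suppose $\nu\le(\varepsilon^2/\tau)Z^{-C}$. Then Algorithm 1, with $h=\Theta(k+\log Z)$ and suitable $\eta,\xi$, returns an $(\varepsilon,\zeta)$-stationary point with probability at least $1-p$. It uses $O(Q^*\log^3Z)$ forward passes.

**Theorem 4.7 (Lower bound).** Suppose
$$\Gamma\ge C,\qquad d\ge C(k+\Gamma),\qquad G\ge C\varepsilon(k+\Gamma),\qquad \zeta\le\varepsilon/\tau,\qquad \nu>0.$$
Consider any randomized algorithm that makes at most $c\,Q^*/\log^8(2k\Gamma)$ forward passes. There are a loss satisfying Assumptions 4.1–4.3 and a forward pass of precision $\nu$ for which its output is $(\varepsilon,\zeta)$-stationary with probability at most $1/3$.

The proofs are in Appendices A and B. Up to logarithms, $k$ outliers multiply the trace rate $\Gamma$ by $k$ for convex losses ($\rho=0$), and by $k^2$ when $\rho=\tau$.

The main lower bound is built from *locks*. A lock is a convex problem in $O(k)$ variables that takes $\widetilde\Omega(k^2)$ evaluations to solve. Solving it exposes a hidden direction, which advances a counter, and the counter then selects a new lock in the same variables.

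Interpolating between two locks would create a negative curvature that grows polynomially with $k$, because two locks can differ by order $\sqrt k$ on the unit ball. We take their maximum instead. An unexplored lock is only logarithmically large at any point of that ball that the algorithm is likely to find, so a logarithmic offset is enough to hide it.

## 5 Conclusion, Limitations and Future Works

For losses with $k$ unbounded outliers, we have determined the number of forward passes up to logarithms. A window of $\widetilde O(k)$ seeds attains it. Stored moments, preconditioners or history cannot improve the worst case by more than logarithmic factors.

The results concern full-loss evaluations at high precision, and we report no experiments. They do not cover minibatch noise, and they do not say that moments are useless on typical losses. Assumption 4.2 uses one matrix $B$ for all points; a pointwise version is open.

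The lower bound allows every $\nu>0$, but the outliers of its losses grow as $\nu$ shrinks. It leaves open the complexity with exact values when the budget may depend on a finite smoothness constant.

## A Detailed Convergence Analysis

**Lemma A.1 (One window).** There are absolute constants $C_0,c_0$ with the following property. Fix $w$, and let $h\ge C_0k$ and $\eta\le c_0\min\{h/\tau,1/\rho\}$. With probability at least $1-6e^{-c_0h}$, we have $\|S\|\le3\sqrt d$, the function (1) is $(1/\eta)$-strongly convex, and its minimizer satisfies
$$\|\nabla\mathcal L(w+Su^*)\|\le65\|u^*\|/\eta.$$

*Proof.* **Convexity.** Lemma 4.4(b) gives $\|S\|\le3\sqrt d$ and $\|B^{1/2}S\|\le\sqrt{\tau/h}+2\sqrt\rho$. For $c_0\le1/9$ it follows that $\eta S^\top BS\preceq I$, and hence $\nabla^2\varphi\succeq I/\eta$.

Let $F(x)=\mathcal L(x)+\frac12(x-w)^\top B(x-w)$, which is convex. Put $g=\nabla F(w+Su^*)$ and $b=\|u^*\|/\eta$. Optimality of $u^*$ gives $S^\top g=-(2I/\eta-S^\top BS)u^*$. Therefore
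$$\langle g,Su^*\rangle\le0,\qquad\|S^\top g\|\le2b. \tag{2}$$

Every Hessian $H$ of $F$ is dominated by the sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $2\tau$. Weyl's inequalities give
$$\operatorname{tr}\big[\eta H(I+\eta H)^{-1}\big]\le r:=k+2\eta\tau. \tag{3}$$

**A set of small width.** Let $x_0$ minimize $F(x)+\|x-w\|^2/(2\eta)$, and put $g_0=\nabla F(x_0)$, so that $w-x_0=\eta g_0$. Neither depends on $S$. If $g_0=0$, then $\nabla\mathcal L(w)=0$ and $u^*=0$, and we are done. Assume $g_0\ne0$.

Let $D(x)=F(x_0+x)-F(x_0)-\langle g_0,x\rangle\ge0$, and let $\psi$ be its convex conjugate. Then $\psi\ge0$ and $\psi(0)=0$. The Moreau envelope $M(z)=\min_x\{D(x)+\|x-z\|^2/(2\eta)\}$ satisfies $M(0)=0$ and
$$M(z)\ge\langle z,v\rangle-\psi(v)-\eta\|v\|^2/2\qquad\text{for all }z,v.$$
By the inverse function theorem, $M$ is $C^2$ and each of its Hessians has the form $H(I+\eta H)^{-1}$. Gaussian integration by parts and (3) give $\frac{d}{dt}\mathbb EM(tz)\le t\,r/\eta$ for $z\sim\mathcal N(0,I)$. Thus $\mathbb EM(tz)\le t^2r/(2\eta)$.

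Set $a=5\|g_0\|$ and $V=\{v:\|v\|\le a,\ \psi(v)\le\eta a^2\}$. For every $t>0$ we obtain
$$t\,W(V)\le t^2r/(2\eta)+3\eta a^2/2,$$
so $W(V)\le a\sqrt{3r}$. Apply Lemma 4.4(a) to $V$ and to $g_0+V$, with deviation parameter $\sqrt{c_0h}$. (If $c_0h<1$, the present lemma is vacuous.) For large $C_0$ and small $c_0$,
$$\big|\|S^\top v\|-\|v\|\big|\le\|g_0\|/2\qquad\text{for all }v\in V\cup(g_0+V). \tag{4}$$
In particular, $\|S^\top g_0\|\le2\|g_0\|$.

**Bounding the gradient.** Put $v=g-g_0=\nabla D(Su^*+\eta g_0)$. By (2),
$$0\le\psi(v)\le\langle v,Su^*+\eta g_0\rangle\le\eta\big(2b\|g_0\|+\langle v,g_0\rangle\big). \tag{5}$$
Suppose $\|v\|\ge\max\{a,2b\}$. Convexity of $\psi$ and (5) give $\psi(av/\|v\|)\le2\eta a\|g_0\|$, so $av/\|v\|\in V$. Then (4) and (2) give $\|v\|\le2\|S^\top v\|\le4b+4\|g_0\|$. In every case, therefore,
$$\|v\|\le\max\{a,\ 4b+4\|g_0\|\}. \tag{6}$$

Suppose now that $b\le\|g_0\|/10$. Then (5) and (6) show that $v\in V$. The nonnegativity of the right side of (5) gives $\|g\|\ge0.8\|g_0\|$. By (4), $\|S^\top g\|\ge0.3\|g_0\|>2b$, which contradicts (2).

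Hence $\|g_0\|\le10b$, and (6) gives $\|g\|\le64b$. Finally, $\nabla\mathcal L(w+Su^*)=g-BSu^*$ and $\|BSu^*\|\le\sqrt{\rho/\eta}\,\|u^*\|\le b$. ∎

**Lemma A.2 (Solving a window).** Let $\varphi$ be convex and $C^1$ on $\mathbb R^h$. Suppose it is $G'$-Lipschitz on the ball of radius $2R$ about the origin and has a minimizer $u^*$ with $\|u^*\|\le R/2$. Let $\xi\le G'R$ and $p'\in(0,1)$. Then $O(h^2\log(2hG'R/\xi))$ evaluations of precision
$$\nu\le\xi\big(p'\xi/(2hG'R)\big)^C$$
suffice to find a $\xi$-minimizer with probability at least $1-p'$, while storing $O(h^2)$ numbers.

*Proof.* Run Lemma 4.5 with $r=\xi/(8G')$. Answer a center $c_t$ with $\|c_t\|>R$ by $g_t=c_t$, which removes no point of the ball of radius $R$.

For any other center, evaluate $\varphi(c_t)$ and draw $u$ uniformly from the cube of side $a=r/\sqrt h$ centered at $c_t$. Let $g_t$ be the vector of observed forward differences at $u$, with step $\delta\le r$.

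By convexity, the exact $i$th difference lies between $\partial_i\varphi(u)$ and $\partial_i\varphi(u+\delta e_i)$. Integrating over $u_i$ shows that these two numbers differ by at most $2G'\delta/a$ in expectation. Thus
$$\mathbb E\|g_t-\nabla\varphi(u)\|\le h\,(2G'\delta/a+2\nu/\delta).$$
Take $\delta/a$ to be a sufficiently high fixed power of $p'\xi/(2hG'R)$, and then take $C$ large. By Markov's inequality and a union bound, all these errors are at most $\xi/(8R)$ with probability at least $1-p'$. On that event,
$$\varphi(u')\ge\varphi(c_t)+\langle g_t,u'-c_t\rangle-3\xi/8\qquad\text{whenever }\|u'\|\le R.$$

Stop early if some $g_t=0$. Otherwise, some cut removes a point $u'$ within distance $r$ of $u^*$. In both cases an evaluated center has $\varphi(c_t)\le\varphi(u^*)+\xi/2$. Returning the center with the least observed value loses at most $2\nu\le\xi/2$ more. ∎

**Proof of Theorem 4.6.** We may assume $G\ge\varepsilon$, since otherwise every point is stationary. Choose
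$$h=\lceil C(k+\log Z)\rceil,\qquad\eta=c_0\min\Big\{\frac h\tau,\frac1\rho\Big\},\qquad\xi=\frac1{2\eta}\min\Big\{\frac{\eta\varepsilon}{130},\frac\zeta{3\sqrt d}\Big\}^2.$$
The number of steps is at most $N_0=O(1+(\tau/h+\rho)\Delta/\varepsilon^2)=O(1+\Gamma)$.

On the event of Lemma A.1, Lemma A.2 applies with $R=3\eta G\sqrt d$, $G'=15G\sqrt d$ and $p'=p/(2N_0)$. Since $c_0\le\eta\tau\le c_0h$, both $G'R/\xi$ and $\varepsilon^2/(\tau\xi)$ are $Z^{O(1)}$. The assumed precision therefore suffices. With probability at least $1-p$, both lemmas succeed at every step.

Strong convexity gives $\|\hat u-u^*\|\le\sqrt{2\eta\xi}$. If the stopping test succeeds, then $\|u^*\|\le\eta\varepsilon/65$. The point $w+Su^*$ then has gradient norm at most $\varepsilon$, and the output is within $\zeta$ of it.

If the test fails, then
$$\mathcal L(w+S\hat u)\le\mathcal L(w)+\xi-\frac{\|\hat u\|^2}{\eta}\le\mathcal L(w)-\frac{\eta\varepsilon^2}{2\cdot130^2}.$$
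This cannot happen at every step, because the total decrease is at most $\Delta$. The cost is $O(N_0h^2\log Z)=O(Q^*\log^3Z)$. ∎

## B Detailed Lower-Bound Analysis

Take $w_0=0$, and put $\Lambda=\log(2k\Gamma)$ and $\omega(y)=\sqrt{1+\|y\|^2}$. Note that $0\preceq\nabla^2\omega\preceq I/\omega$. A function of fewer than $d$ variables is extended by ignoring the remaining ones.

Each construction starts from a function $f$ that contains a maximum of finitely many pieces $p_i$. Its smooth version $f_\kappa$ uses $\kappa\log\sum_ie^{p_i/\kappa}$ instead. This expression has gradient $\sum_i\mathsf w_i\nabla p_i$, with probability weights $\mathsf w_i\propto e^{p_i/\kappa}$. Its Hessian is $\sum_i\mathsf w_i\nabla^2p_i$ plus $1/\kappa$ times the covariance of the $\nabla p_i$.

The loss will be a rescaling of $f_\kappa$, and the forward pass will return the same rescaling of $f$. For small $\kappa$ this has precision $\nu$. The run of the algorithm does not depend on $\kappa$.

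### B.1 One Lock

**Lemma B.1.** Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I_N)$ vectors. Suppose an algorithm makes at most $Q$ exact queries to $y\mapsto\max_j\langle g_j,y\rangle$ and outputs $\hat y$ with $\|\hat y\|\le1$. Then
$$\mathbb E\Big\langle\sum_jg_j,\hat y\Big\rangle^2\le m+4Q\log(2m).$$

*Proof.* Fix the internal randomness and pad the run to $Q$ queries. With each answer, also reveal the least maximizing index.

For $J\in[m]^Q$, consider the *forced run* that answers the $t$th query $y_t$ by $(J_t,\langle g_{J_t},y_t\rangle)$. Let $e_t$ be the normalized component of $y_t$ orthogonal to the earlier queries with the same index, and put $X_t=\langle g_{J_t},e_t\rangle$. If that component is zero, let $X_t$ be an auxiliary independent standard Gaussian.

These are adaptive orthonormal measurements of a Gaussian vector, so $X\sim\mathcal N(0,I_Q)$. Given $X$, the $g_j$ are independent. Each is a known vector $b_j$ in its measured subspace plus a standard Gaussian in the orthogonal complement, and $\sum_j\|b_j\|^2\le\|X\|^2$.

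The true run has index sequence $J$ exactly when all forced answers are correct. Given $X$, this imposes linear inequalities on each $g_j$ separately. Let $P_j$ be the conditional probability of those on $g_j$, and put $P=\prod_jP_j$. In the true run, $(J,X)$ therefore has density $P$ with respect to counting measure times Gaussian measure. Hence
$$\mathbb E\big[e^{\|X\|^2/4}/P\big]\le(m\sqrt2)^Q.$$
Jensen's inequality gives
$$\mathbb E\big[\|X\|^2/4+\log(1/P)\big]\le Q\log(2m). \tag{7}$$

Given $(J,X)$, the $g_j$ are independent Gaussians restricted to convex sets. Their covariances are at most $I$ (Brascamp and Lieb, 1976). Let $\mu_j$ be their means.

If a standard Gaussian conditioned on an event of probability $P_j$ has mean $\mu$, then Jensen's inequality gives $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/P_j$. Thus $\|\mu_j\|^2\le\|b_j\|^2+2\log(1/P_j)$. By (7), $\sum_j\mathbb E\|\mu_j\|^2\le4Q\log(2m)$.

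For $i\ne j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle g_i,g_j\rangle=0$. Since $(J,X)$ determines $\hat y$,
$$\mathbb E\Big\langle\sum_jg_j,\hat y\Big\rangle^2\le m+\mathbb E\Big\|\sum_j\mu_j\Big\|^2=m+\sum_j\mathbb E\|\mu_j\|^2.\qquad∎$$

### B.2 The Convex Terms

**Lemma B.2.** The conclusion of Theorem 4.7 holds, with a convex loss, for every budget $Q\le c(k^2+k\Gamma)/\Lambda$.

*Proof.* Put $N=\max\{k,\lfloor\Gamma/1536\rfloor\}$ and $m=\lceil k/8\rceil$. Since $\Gamma\ge C$, we have $N\ge2^{13}$ and $4m\le N$. With $g_j$ as in Lemma B.1, set $\tilde g_j=\sqrt{m/N}\,g_j$ and
$$f(y)=\max_j\langle\tilde g_j,y\rangle+2\omega(y).$$

The event of Lemma 4.4(c) has probability at least $3/4$. On it, every convex combination of the $\tilde g_j$ has norm at least $1/4$, and their mean $\bar g$ has norm at most $2$. Thus $f_\kappa\ge0$, $f_\kappa(0)\le3$ for small $\kappa$, and $f_\kappa$ is $C\sqrt k$-Lipschitz.

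Suppose $\|\nabla f_\kappa(y)\|\le1/16$. Write $\nabla f_\kappa(y)=g+2y/\omega(y)$, where $g=\sum_j\mathsf w_j\tilde g_j$. Then $2\|y\|/\omega(y)\ge3/16$. Consequently $\|y\|\ge3/32$ and $\langle g,y\rangle\le-\|y\|/8$.

Larger pieces have larger weights, so $\langle\bar g,y\rangle\le\langle g,y\rangle$. Every $y'$ within $1/400$ of $y$ therefore has $\langle\bar g,y'\rangle\le-\|y\|/16\le-\|y'\|/32$. Hence
$$\Big\langle\sum_jg_j,\ y'/\|y'\|\Big\rangle^2\ge mN/1024.$$
By Lemma B.1 and Markov's inequality, an algorithm outputs such a $y'$ with probability at most $1/4$ if $Q\le mN/(2^{15}\log 2m)$. So some instance in the event has success probability at most $1/3$.

Finally, let $\mathcal L(w)=(\Delta/3)f_\kappa(w/b)$ with $b=\Delta/(48\varepsilon)$. The threshold $1/16$ becomes $\varepsilon$, and $b/400\ge\varepsilon/\tau$. The Hessian is a positive semidefinite matrix of rank at most $m\le k$ plus one of trace at most $1536N\varepsilon^2/\Delta$. Either this trace is at most $\tau$, or $N=k$ and at most $k$ eigenvalues are nonzero. The Lipschitz constant is $O(\varepsilon\sqrt k)$. All three assumptions hold, and $mN\ge c(k^2+k\Gamma)$. ∎

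### B.3 A Counter That Changes the Lock

Choose absolute constants in this order: $C_1$ large, $c_1$ small, $C_2$ large and $c_2$ small. Set
$$K=C_1\sqrt\Lambda\ge10,\quad n=\lceil C_1\Lambda\rceil,\quad\alpha=c_1/K,\quad\beta=\alpha/40,\quad\varepsilon_0=\beta/20.$$
If $c_2\rho\Delta/(\Lambda^4\varepsilon^2)<4$, Lemma B.2 already proves Theorem 4.7. Otherwise, let $T=2^q\ge4$ be the largest power of two not exceeding this quantity. Then $q\le2\Lambda$.

Until the last step of the proof, assume $k\ge C_2\Lambda^2$, and put $m=\lfloor k/8\rfloor$. The variables are $y\in\mathbb R^{4m}$ and $s=(s_1,\dots,s_q)$ with $s_\ell\in\mathbb R^n$. There are at most $k$ coordinates in total.

**The tree.** Number the leaves of a complete binary tree of depth $q$ as $0,\dots,T-1$ from left to right. For $0\le x\le T-2$, let *node $x$* be the lowest common ancestor of leaves $x$ and $x+1$. This lists each internal node once. At node $x$, the path to leaf $x$ turns left and the path to leaf $x+1$ turns right. Let $\ell(x)\in\{1,\dots,q\}$ be the height of node $x$.

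For each $x\le T-2$, independently draw a uniform unit *key* $a_x\in\mathbb R^n$ and a standard Gaussian matrix $A_x\in\mathbb R^{m\times4m}$ with rows $g_{x,j}$.

**The counter.** Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $r_\ell=2^{\ell/2}$. For $\ell=\ell(x)$, define
$$z_x=2\langle a_x,s_\ell\rangle-\omega(s_\ell),\qquad\theta_x=\sigma\Big(\frac{z_x-1}{r_\ell}\Big),\qquad R_\ell(z)=\int_0^z\sigma(t)\,\sigma(r_\ell+2-t)\,dt.$$
The function $R_\ell$ is nondecreasing and vanishes for $z\le0$. It has slope $1$ on $[1,1+r_\ell]$ and is at most $3r_\ell$.

Let $D_0=0$ and $D_\ell=2D_{\ell-1}+3r_\ell$, so that $D_\ell\le8\cdot2^\ell$. Give each leaf the potential $0$. If the left and right children of node $x$ have potentials $U^-$ and $U^+$, give node $x$ the potential
$$U_x=(1-\theta_x)\,U^-+\theta_x\,(U^+-D_{\ell-1})-R_\ell(z_x). \tag{8}$$
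By induction, $U_x$ depends only on $s_1,\dots,s_\ell$ and takes values in $[-D_\ell,0]$. In particular,
$$-2D_{\ell-1}\le U^+-D_{\ell-1}-U^-\le0. \tag{9}$$

Let $U$ be the potential of the root. For a leaf $x$, let $\pi_x(s)$ be the product, along its path, of $\theta$ at right turns and $1-\theta$ at left turns.

**The locks.** With $\varsigma(t)=1/(1+e^{-t})$, put
$$\phi_x(y)=16\max_j\langle g_{x,j},y\rangle,\qquad\chi_x(s)=-1-\varsigma\big(\langle a_x,s_{\ell(x)}\rangle\big)\in[-2,-1].$$
Define
$$P(s,y)=\max\Big\{K\|y\|,\ \max_{x\le T-2}\big(\phi_x(y)+K\pi_x(s)\big),\ \max_{x\le T-2}\big(\chi_x(s)+K\pi_x(s)\big)\Big\},$$
$$f(s,y)=U(s)+\alpha P(s,y)+\beta\sum_{\ell=1}^q\omega(s_\ell).$$

We count each row of each lock as a separate piece, so $P$ has $M=1+(T-1)(m+1)$ pieces. In the smooth versions $P_\kappa$ and $f_\kappa$, we also replace $\|y\|$ by $\sqrt{\|y\|^2+\kappa^2}$. Take $\kappa\le0.1$ small enough that $\kappa\log M\le1/2$ and $Te^{-1/\kappa}\le\varepsilon_0$.

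Let $y_x^\circ=-\frac14A_x^+\mathbf 1$, where $A_x^+$ is the pseudoinverse. Call the instance *valid* if every $A_x$ satisfies the event of Lemma 4.4(c), and $\phi_i(y_x^\circ)\le K\|y_x^\circ\|$ for all $i\ne x$. In a valid instance,
$$\|y_x^\circ\|\le1/2,\qquad\phi_x(y_x^\circ)=-4,\qquad\phi_i(y_x^\circ)\le K/2\quad(i\ne x). \tag{10}$$

The inequality $z_i>0$ forces $\langle a_i,s_{\ell(i)}\rangle>\|s_{\ell(i)}\|/2$. So for any fixed $(s,y)$, the spherical cap bound and the Gaussian tail bound give
$$\Pr[z_i>0]\le e^{-n/8},\qquad\Pr\big[\phi_i(y)>K\|y\|\big]\le me^{-K^2/512}. \tag{11}$$
Since $T,m\le e^\Lambda$, a union bound shows that the instance is valid with probability at least $15/16$.

**Lemma B.3 (Regularity).** Let $\Pi$ be the projection onto the $s$ coordinates. For a valid instance,
$$\nabla^2f_\kappa\succeq-Cq\,\Pi,\quad\alpha\|\nabla_sP_\kappa\|\le\tfrac14,\quad f_\kappa(0)-\inf f_\kappa\le9T,\quad\|\nabla f_\kappa\|\le C\sqrt{T+k}.$$

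*Proof.* We have $\|\nabla z_x\|\le3$, $\|\nabla^2z_x\|\le1/\omega(s_\ell)$ and $z_x\le\omega(s_\ell)$. Since $\sigma'(t)\le C\max\{t,0\}$, it follows that
$$\|\nabla\theta_x\|\le C/r_\ell,\qquad\|\nabla^2\theta_x\|\le C/r_\ell^2. \tag{12}$$
The gradient and Hessian of $R_\ell(z_x)$ are bounded by $C$.

Differentiate (8) and use (9) and (12). At height $\ell$, the bound on the gradient grows by at most $Cr_\ell$, so $\|\nabla U_x\|\le Cr_\ell$. The bound on the Hessian grows by at most
$$C\big(D_{\ell-1}/r_\ell^2+r_{\ell-1}/r_\ell+1\big)\le C.$$
Thus $\|\nabla^2U\|\le Cq$.

Since $\sum_\ell1/r_\ell\le C$, the gradient and Hessian of each $\pi_x$ are bounded by $C$. Each piece of $P_\kappa$ is therefore a convex function of $y$ plus a function of $s$ whose first two derivatives are bounded by $CK$. This gives the first two claims for small $c_1$.

The third claim follows from $U(0)=0$, $U\ge-8T$, $P_\kappa\ge0$ and $\alpha P_\kappa(0)\le1$. The fourth follows from the bounds above and $\|A_x\|\le4\sqrt m$. ∎

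**Lemma B.4 (Stationary points lie at the end).** In a valid instance, $\|\nabla f_\kappa(s,y)\|\le\varepsilon_0$ implies $z_{T-2}>2$.

*Proof.* **The counter selects a leaf.** Descend from the root. Suppose we have reached node $x$, of height $\ell$, and the gates $\theta$ of its ancestors are locally constant and select it. Near $s$, the function $U$ then equals $U_x$ plus a function of the higher blocks.

The derivative of $z_x$ along $a_x$ in block $\ell$ is at least $1$. If $z_x\in[1,1+r_\ell]$, then (8) and (9) show that the derivative of $U$ in this direction is at most $-1$. The other terms of $f_\kappa$ contribute at most $1/4+\beta$. This contradicts the gradient bound.

Hence $z_x<1$ or $z_x>1+r_\ell$, and $\theta_x$ is locally equal to $0$ or to $1$. Continuing, we reach a leaf $x$ such that $\pi_x\equiv1$ near $s$, while all other $\pi_i$ vanish near $s$.

If $x=T-1$, the path turns right at node $T-2$, and the claim follows. Assume $x\le T-2$. The path then turns left at node $x$, so $z_x<1$.

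**The lock must be open.** Let $v=K+\chi_x(s)\in[K-2,K-1]$, and let $\mathsf w$ be the weight of this piece at $(s,y)$. Write $y^\circ=y_x^\circ$. By (10), every other piece is at most $v-2$ at $(s,y^\circ)$. In particular, $P_\kappa(s,y^\circ)\le K$.

If $\|y\|\ge2$, convexity in $y$ gives
$$\|\nabla_yP_\kappa\|\ge\frac{K(\|y\|-1)}{\|y\|+1/2}\ge1,$$
which is impossible because $\varepsilon_0<\alpha/5$. So $\|y\|<2$.

The weighted mean of the pieces is at least $P_\kappa-\kappa\log M\ge v-1/2$. Convexity of each piece in $y$ now gives
$$\tfrac52\|\nabla_yP_\kappa\|\ge\sum_i\mathsf w_i\big(p_i(s,y)-p_i(s,y^\circ)\big)\ge2(1-\mathsf w)-\tfrac12.$$
Since $\|\nabla_yP_\kappa\|<1/5$, we conclude that $\mathsf w\ge1/2$.

**An open lock advances the counter.** Write $\ell=\ell(x)$, $a=a_x$, $t=\langle a,s_\ell\rangle$, $\omega=\omega(s_\ell)$ and $\gamma=R_\ell'(z_x)\ge0$. The pieces containing $\chi_i$ for $i\ne x$ have total weight at most $Te^{-1/\kappa}\le\varepsilon_0$. Without their contribution, the gradient in block $\ell$ is
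$$-\gamma\,(2a-s_\ell/\omega)-\alpha\mathsf w\,\varsigma'(t)\,a+\beta s_\ell/\omega. \tag{13}$$
This vector must have norm at most $2\varepsilon_0=\beta/10$.

Its component orthogonal to $a$ shows that $\|s_\ell-ta\|\le\omega/10$. Hence $\omega\le1.01\sqrt{1+t^2}$. Its component along $a$ is at most $-\alpha\varsigma'(t)/2+\beta t/\omega$. There are three cases.

- If $t\le-1$, this component is at most $-\beta/2$.
- If $-1\le t\le2$, then $\varsigma'(t)\ge1/10$, and the component is at most $-\alpha/20+\beta=-\beta$.
- If $t\ge2$, then $z_x=2t-\omega>1$.

Each case is a contradiction. ∎

**Lemma B.5 (The locks are opened in order).** Let $Q_0=\lfloor m^2/(2^{14}\log2m)\rfloor$. An algorithm that makes $Q\le(T-1)Q_0/2$ exact queries to $f$ outputs a point with $z_{T-2}>0$ with probability at most $5/16$.

*Proof.* Say that a query *opens lock $j$* if $\|y\|\le1$ and $\phi_j(y)\le-1$. Obtain $f^{(j)}$ from $f$ by replacing $z_i$ with $0$ for all $i\ge j$, and deleting the pieces indexed by $i>j$.

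Consider a simulated run with stages $j=0,\dots,T-2$. Stage $j$ answers with $f^{(j)}$ and ends after the first query that opens lock $j$. The simulation stops if the last stage ends.

**Independence.** The key $a_j$ enters $f^{(j)}$ only through the piece $\chi_j+K\pi_j$. At a query that does not open lock $j$, this piece is dominated by $K\|y\|$ or by $\phi_j+K\pi_j$. Hence the times and locations of all queries in stages up to $j$ are determined without $a_j$. Likewise, those in stages before $j$ are determined without $A_j$. The same statements apply to the output.

**Agreement with the true run.** Call a query or output in stage $j$ *exceptional* if $z_i>0$ for some $i\ge j$, or if $\phi_i(y)>K\|y\|$ for some $i>j$. By independence and (11), an exceptional point occurs with probability at most
$$(Q+1)\,T\,\big(e^{-n/8}+me^{-K^2/512}\big)\le1/16.$$
Here we used $Q\le k^2T\le e^{2\Lambda}$.

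Consider a query in stage $j$ that is not exceptional. For $i\ge j$, both $\theta_i$ and $R_{\ell(i)}(z_i)$ vanish. Every leaf $i>j$ requires a right turn at node $i-1\ge j$, so $\pi_i=0$. All deleted pieces are therefore at most $K\|y\|$, and $f=f^{(j)}$ at this query. Without exceptional points, the two runs agree for as long as the simulation lasts.

**Length of the stages.** Condition on everything except $A_j$. Each answer in stage $j$ can be computed from one value of $\phi_j$. A query that opens the lock has $\|y\|\le1$ and $\langle\sum_ig_{j,i},y\rangle\le-m/16$.

Apply Lemma B.1 to the procedure that outputs the opening query if it is among the first $Q_0$ queries of the stage, and outputs $0$ otherwise. The probability that stage $j$ is completed in at most $Q_0$ queries is at most
$$256\,(m+4Q_0\log2m)/m^2\le1/8.$$
To finish all stages within $Q$ queries, at least half of them must be this short. By Markov's inequality, this has probability at most $1/4$.

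If the stages are not all finished and no point is exceptional, the output has $z_{T-2}\le0$. ∎

### B.4 Proof of Theorem 4.7

The function $z_{T-2}$ is $3$-Lipschitz. By Lemma B.4, in a valid instance every $(\varepsilon_0,1/2)$-stationary point of $f_\kappa$ has $z_{T-2}>0$. By Lemma B.5, some valid instance has success probability at most $(5/16)/(15/16)=1/3$ whenever the budget is at most $(T-1)Q_0/2$. Moreover,
$$\frac{(T-1)Q_0}2\ge\frac{c\,k^2\rho\Delta}{\Lambda^5\varepsilon^2}.$$

**Rescaling.** Put
$$\mathcal L(w)=\frac\Delta{9T}f_\kappa(w/b),\qquad b=\frac{\varepsilon_0\Delta}{9T\varepsilon}.$$
The gap is at most $\Delta$, and the threshold $\varepsilon_0$ becomes $\varepsilon$. Hessians are multiplied by $9T\varepsilon^2/(\varepsilon_0^2\Delta)\le9c_2\rho/(\Lambda^4\varepsilon_0^2)$.

The matrix $Cq\,\Pi$ has trace $Cnq^2=O(\Lambda^3)$, and $\varepsilon_0^{-2}=O(\Lambda)$. For small $c_2$, Assumption 4.2 therefore holds with $\|B\|\le\operatorname{tr}B\le\rho\le\tau$. For small $c_2$ we also have $b/2\ge\varepsilon/\tau\ge\zeta$.

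Assumption 4.1 holds because the loss depends on at most $k$ coordinates. The Lipschitz constant is at most $C\varepsilon\sqrt{\Lambda(T+k)}\le C\varepsilon(k+\Gamma)$.

**Few outliers.** It remains to treat $k<C_2\Lambda^2$. Delete $y$ and the locks, and use the smooth function $P=\sum_{x\le T-2}\pi_x\chi_x$. It is built by the same convex combinations as (8), from bounded functions. By (12), its gradient and Hessian are bounded by $C$.

Thus $\|\nabla^2f\|\le Cq$ in $nq\le d$ variables, and the same rescaling gives all three assumptions. Lemma B.4 holds with $\mathsf w=1$ and without its middle step.

In the proof of Lemma B.5, let every stage last exactly one query. The independence and agreement arguments still apply. They give the same failure probability for every budget up to
$$T-2\ge\frac{c\,\rho\Delta}{\Lambda^4\varepsilon^2}\ge\frac{c'\,k^2\rho\Delta}{\Lambda^8\varepsilon^2}.$$

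For every $k$, the conclusion therefore holds for budgets up to $c\,k^2\rho\Delta/(\Lambda^8\varepsilon^2)$. By Lemma B.2, it also holds for budgets up to $c(k^2+k\Gamma)/\Lambda$. The larger of these two quantities is at least $c\,Q^*/(2\Lambda^8)$. ∎
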